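# Sample Complexity without Nets for Conditional Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

DeLise and Dexter proved that weighted subsampled Fourier measurements are stable on the range of a ReLU or Lipschitz conditional generator, with sample complexity linear in a prompt compatibility factor. We give a short, self-contained proof of both theorems and of the resulting recovery bound. Markov's inequality shows that the poorly measured secants occupy little volume. For ReLU generators, the parallelogram law then expresses the distortion of any secant exactly through that of three well-measured ones. For Lipschitz generators, one nearby well-measured secant suffices. The proof uses no nets, auxiliary seminorm, matrix concentration, or chaining. It also removes the minimum sampling probability and the distortion from the logarithmic terms of both bounds.

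## 1 Introduction

Compressed sensing [1] seeks a signal $\mathbf f^*\in\mathbb R^n$ from $m\ll n$ noisy linear measurements

$$\mathbf y=\mathbf A\mathbf f^*+\mathbf e .$$

Its generative version, due to Bora et al. [2], searches for the signal in the range of a generator. Recovery is stable when $\mathbf A$ does not collapse the *secants* of this range, that is, the differences of its elements. For Fourier measurements, the number of samples needed depends on how strongly secants concentrate on individual frequencies. Local coherences [3, 4] and generalized Christoffel functions [5] quantify this concentration and lead to model-adapted sampling distributions.

DeLise and Dexter [6] study the conditional setting, where sampling, recovery, and the true signal may involve three different prompts. Their sample complexity theorems are governed by a factor $\Lambda$ that depends only on the actual secants and the sampling distribution. This feature rules out a direct use of the usual short argument for ReLU networks, which applies matrix concentration on the linear span of each piece of the secant set [3, 4, 7]. Passing to spans can enlarge the coherence factor by order $n$ (Remark 3.6). The general theory of Adcock, Cardenas, and Dexter [8] does work with the secant set, through Dudley's inequality, Maurey's lemma, and Talagrand's inequality.

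The proof in [6] is a covering argument, in the tradition of [9]. It normalizes the secants, equips them with a sampling seminorm, builds a different Euclidean net for each generator class, transfers these nets to the seminorm, and extends a concentration estimate from the net. The Lipschitz case also requires a truncation and a perturbation estimate for normalized vectors. We show that convexity allows one to skip these steps.

### 1.1 Contributions

- We derive both sample complexity theorems of [6] from one averaging lemma, proved by Markov's inequality and a change of variables.
- For ReLU generators, we replace approximation by an exact identity. The distortion $\Delta(\mathbf h)=\|\mathbf A\mathbf h\|_2^2-\|\mathbf h\|_2^2$ satisfies
$$2\Delta(\mathbf v)=\Delta(\mathbf w)-2\Delta(\mathbf w+\mathbf v)+\Delta(\mathbf w+2\mathbf v). \tag{1}$$
If $\mathbf v$ and $\mathbf w$ lie in a convex cone, so do all three points on the right. Control of $\Delta$ on most of the cone therefore gives control on all of it, without passing to the span.
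- We obtain stronger bounds with explicit constants. The covering term of the ReLU bound disappears, and the Lipschitz bound depends on the sampling distribution only through $\Lambda$.

Our devices have precedents in other subjects. Evaluating a polynomial at an arbitrary point from its values at random points is the idea of self-correction [10, 11]. The resulting estimate is an elementary relative of the Remez inequality on convex bodies [12]. Shrinking a convex set toward a point is used in Blum and Kalai's analysis of universal portfolios [13], and Oliveira [14] replaces nets by averaging, in PAC-Bayesian form, for random quadratic forms. The scalar Chernoff bound, the count of ReLU pieces, and the final recovery argument are standard, and we include their proofs.

## 2 Problem setup

We adopt the model and notation of [6].

### 2.1 Prompt-conditioned model classes

Let $\mathbf F\in\mathbb C^{n\times n}$ be the unitary discrete Fourier transform, with rows indexed by $D=\{1,\dots,n\}$. Fix a generator $G\colon\mathbb R^k\times\mathcal C\to\mathbb R^n$, and let $B_2^k(R)$ be the closed Euclidean ball of radius $R>0$ about the origin. Each prompt $c\in\mathcal C$ determines a model class

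$$\mathbb F_c=\{G(\mathbf z,c):\mathbf z\in B_2^k(R)\}.$$

The signal, recovery, and sampling prompts are written $c_*$, $c_r$, and $c_s$.

### 2.2 Christoffel sampling and the compatibility factor

The Christoffel function of a set $\mathbb T\subseteq\mathbb R^n$ is

$$K(\mathbb T)(i)=\sup_{\mathbf h\in\mathbb T\setminus\{\mathbf 0\}}\frac{|(\mathbf F\mathbf h)_i|^2}{\|\mathbf h\|_2^2},\qquad i\in D,$$

with an empty supremum read as $0$. In [6], the sampling distribution $\mu_c$ mixes the normalized function $K(\mathbb F_c-\mathbb F_c)$ with the uniform distribution. Here it may be any probability distribution on $D$ with full support.

**Definition 2.1** (Prompt compatibility factor [6]). For prompts $c_1,c_2,c_3$, set

$$\Lambda(c_1,c_2,c_3)=\max_{i\in D}\frac{K(\mathbb F_{c_1}-\mathbb F_{c_2})(i)}{\mu_{c_3}(i)}.$$

We abbreviate $\mu=\mu_{c_s}$, $\underline\mu=\min_i\mu(i)$, and $\Lambda=\Lambda(c_r,c_r,c_s)$. From now on, a *secant* is an element of $\mathbb F_{c_r}-\mathbb F_{c_r}$. The sample complexity theorems are trivial when $\mathbb F_{c_r}$ is a single point, so for them we assume that a nonzero secant exists. By Parseval's identity, the values $K(\mathbb F_{c_r}-\mathbb F_{c_r})(i)$ are then at most $1$ and sum to at least $1$. Hence

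$$1\le\Lambda\le 1/\underline\mu. \tag{2}$$

## 3 Main theoretical results

Draw $\Omega=(I_1,\dots,I_m)$ with independent entries of law $\mu$. The measurement operator and the data are

$$(\mathbf A_\Omega\mathbf h)_j=\frac{(\mathbf F\mathbf h)_{I_j}}{\sqrt{m\,\mu(I_j)}},\qquad \mathbf y=\mathbf A_\Omega\mathbf f^*+\mathbf e,\qquad e_j=\frac{u_j}{\sqrt{m\,\mu(I_j)}},$$

where $\mathbf u\in\mathbb C^m$ is the unweighted noise. All proofs are in Appendix A.

**Definition 3.1** (Set-Restricted Eigenvalue Condition [2]). For $\gamma>0$ and $q\ge0$, the operator $\mathbf A_\Omega$ satisfies $\text{S-REC}(\mathbb T,\gamma,q)$ if

$$\|\mathbf A_\Omega\mathbf h\|_2\ge\gamma\|\mathbf h\|_2-q,\qquad \mathbf h\in\mathbb T-\mathbb T.$$

### 3.1 Sample complexity under sampling-recovery mismatch

**Definition 3.2** (Bias-free ReLU generator [3, 6]). Let $d\ge2$, $k=k_0\le k_1,\dots,k_{d-1}$, and $k_d=n$. The map $G(\cdot,c_r)$ is a bias-free depth-$d$ ReLU network with these widths if

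$$G(\mathbf z,c_r)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1\mathbf z)\cdots),$$

where $W_\ell\in\mathbb R^{k_\ell\times k_{\ell-1}}$ may depend on $c_r$ and $\sigma$ takes the positive part of each coordinate. We write $\overline k=(k_1\cdots k_{d-1})^{1/(d-1)}$.

**Theorem 3.3** (ReLU sample complexity). *Let $G(\cdot,c_r)$ be as in Definition 3.2, and let $0<\tau,\delta<1$. If*

$$m\ge 324\,\tau^{-2}\Lambda\left[2k(d-1)\log\frac{6e\overline k}{k}+\log\frac6\delta\right],$$

*then, with probability at least $1-\delta$, every secant $\mathbf h$ satisfies*

$$(1-\tau)\|\mathbf h\|_2^2\le\|\mathbf A_\Omega\mathbf h\|_2^2\le(1+\tau)\|\mathbf h\|_2^2.$$

*In particular, $\mathbf A_\Omega$ satisfies $\text{S-REC}(\mathbb F_{c_r},\sqrt{1-\tau},0)$.*

**Theorem 3.4** (Lipschitz sample complexity). *Let $G(\cdot,c_r)$ be $L$-Lipschitz on $B_2^k(R)$, with $L>0$. Let $0<\tau,\delta<1$ and $\xi>0$. If*

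$$m\ge16\,\tau^{-2}\Lambda\left[2k\log\left(1+\frac{10LR\sqrt\Lambda}{\xi}\right)+\log\frac6\delta\right],$$

*then $\mathbf A_\Omega$ satisfies $\text{S-REC}(\mathbb F_{c_r},\sqrt{1-\tau},\sqrt{1-\tau}\,\xi)$ with probability at least $1-\delta$.*

**Remark 3.5** (The theorems of [6] follow). Write $\gtrsim$ for an inequality up to a sufficiently large absolute constant. The hypothesis of [6, Theorem 3.5] is

$$m\gtrsim\tau^{-2}\Lambda\left[k(d-1)\Big(1+\log\frac{\overline k}{k}\Big)+k\Big(1+\log\frac1{\tau\sqrt{\underline\mu}}\Big)+\log\frac1\delta\right].$$

Since $\overline k\ge k$ and $k(d-1)\ge1$, this implies the hypothesis of Theorem 3.3 even with the middle term deleted. The hypothesis of [6, Theorem 3.6] is

$$m\gtrsim\tau^{-2}\Lambda\left[k\log(1+a)+\log\frac1\delta\right],\qquad a=\frac{LR}{\xi\tau\sqrt{\underline\mu}}.$$

If $\xi\ge2LR$, the conclusion holds for every draw, because secants have norm at most $2LR$. Otherwise $a>1/2$, so $\log6\le5\log(1+a)$. Also, (2) gives $\log(1+10LR\sqrt\Lambda/\xi)\le10\log(1+a)$. Thus Theorem 3.4 applies.

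**Remark 3.6** (Why the subspace bounds of [3, 4, 7] do not suffice). Let $\mathbf a=(1,0,\dots,0)$ and $\mathbf b=(1/n,\dots,1/n)$, and consider

$$G(z,c_r)=\sigma(z)\,\mathbf a-\sigma(-z)(\mathbf a+\mathbf b),\qquad z\in\mathbb R.$$

Up to sign, every secant is $\alpha\mathbf a+\beta\mathbf b$ with $0\le\beta\le\alpha$. Its norm is at least $\alpha$, and its Fourier coefficients have modulus at most $2\alpha/\sqrt n$. Hence $\Lambda\le4$ under uniform sampling. However, the secants joining the two rays span a plane containing $\mathbf b$, which has a single nonzero Fourier coefficient. The corresponding factor for this plane is $n$.

### 3.2 Recovery from the S-REC

Call $\widehat{\mathbf f}\in\mathbb F_{c_r}$ an *$\omega$-minimizer* if

$$\|\mathbf y-\mathbf A_\Omega\widehat{\mathbf f}\|_2\le\inf_{\mathbf f\in\mathbb F_{c_r}}\|\mathbf y-\mathbf A_\Omega\mathbf f\|_2+\omega.$$

Either sample complexity theorem supplies the hypothesis of the following deterministic bound.

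**Theorem 3.7** (Recovery with mismatched prompts [6, Theorem 3.8]). *Suppose that $\mathbf f^*\in\mathbb F_{c_*}$ and that $\mathbf A_\Omega$ satisfies $\text{S-REC}(\mathbb F_{c_r},\gamma,q)$. Every $\omega$-minimizer obeys*

$$\|\widehat{\mathbf f}-\mathbf f^*\|_2\le\left(1+\frac{2\sqrt{\Lambda(c_*,c_r,c_s)}}{\gamma}\right)\inf_{\mathbf f\in\mathbb F_{c_r}}\|\mathbf f^*-\mathbf f\|_2+\frac1\gamma\left(\frac{2\|\mathbf u\|_2}{\sqrt{m\underline\mu}}+\omega+q\right).$$

## 4 Conclusion

The sample complexity theorems of DeLise and Dexter follow by averaging a scalar tail bound over a convex set. The argument applies the measurement operator only to secants and their multiples. This is why it needs no comparison with the ambient norm, and why the minimum sampling probability drops out. It remains to determine how far the product of $\Lambda$ and the model complexity can be reduced, a question raised for ReLU networks in [4].

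## Appendix A: Proofs

For $\mathbf h\in\mathbb R^n$, the quantity $\|\mathbf A_\Omega\mathbf h\|_2^2$ is the average of the independent variables

$$X_j=\frac{|(\mathbf F\mathbf h)_{I_j}|^2}{\mu(I_j)},\qquad j=1,\dots,m.$$

Each has mean $\|\mathbf h\|_2^2$ by Parseval's identity. If $\mathbf h$ is a multiple of an element of $\mathbb F_c-\mathbb F_{c_r}$, then Definition 2.1 gives, for every draw,

$$X_j\le\Lambda(c,c_r,c_s)\|\mathbf h\|_2^2,\qquad\text{and hence}\qquad\|\mathbf A_\Omega\mathbf h\|_2\le\sqrt{\Lambda(c,c_r,c_s)}\,\|\mathbf h\|_2. \tag{3}$$

Let $\mathbb S$ be the set of nonnegative multiples of secants, and put $\Delta(\mathbf h)=\|\mathbf A_\Omega\mathbf h\|_2^2-\|\mathbf h\|_2^2$. Given $0<\varepsilon<1$, call $\mathbf h$ *good* if $|\Delta(\mathbf h)|\le\varepsilon\|\mathbf h\|_2^2$, and *bad* otherwise. Multiples of good vectors are good. We write $G$ for $G(\cdot,c_r)$.

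### A.1 Secant stability on average

We start with the usual Chernoff estimate.

**Lemma A.1** (A single secant). *A fixed $\mathbf h\in\mathbb S$ is bad with probability at most $2e^{-m\varepsilon^2/(4\Lambda)}$.*

*Proof.* We may assume $\|\mathbf h\|_2=1$. Then $Y_j=X_j/\Lambda$ lies in $[0,1]$ and has mean $1/\Lambda$. For $|s|\le1$,

$$e^{sY_j}\le1+sY_j+s^2Y_j^2\le1+(s+s^2)Y_j,$$

so $\mathbb E\,e^{s(Y_j-1/\Lambda)}\le e^{s^2/\Lambda}$. By independence, $\mathbb E\,e^{sm\Delta(\mathbf h)/\Lambda}\le e^{ms^2/\Lambda}$. Apply Markov's inequality with $s=\pm\varepsilon/2$. ∎

The next lemma supplies the uniformity in both theorems. For a nonempty bounded convex set $Q$, let $\nu$ be its uniform probability measure, with volume taken in the affine hull of $Q$.

**Lemma A.2** (Every shrunken copy is mostly good). *Let $Q$ be a nonempty bounded convex set of dimension at most $p$, let $H\colon Q\to\mathbb S$ be continuous, and let $0<t<1$. With probability at least $1-6t^{-p}e^{-m\varepsilon^2/(4\Lambda)}$,*

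$$\nu\big\{\mathbf w\in Q: H\big((1-t)\mathbf x+t\mathbf w\big)\text{ is bad}\big\}<\tfrac13\qquad\text{for every }\mathbf x\in Q.$$

*Proof.* Let $E=\{\mathbf w\in Q:H(\mathbf w)\text{ is bad}\}$. Integrating Lemma A.1 over $Q$ gives $\mathbb E\,\nu(E)\le2e^{-m\varepsilon^2/(4\Lambda)}$. By Markov's inequality, $\nu(E)<t^p/3$ with the stated probability. For every $\mathbf x\in Q$, the map $\mathbf w\mapsto(1-t)\mathbf x+t\mathbf w$ sends $Q$ into itself and multiplies volumes by $t^{\dim Q}\ge t^p$. The preimage of $E$ therefore has measure at most $t^{-p}\nu(E)<1/3$. ∎

### A.2 The ReLU case

We first record the known decomposition of a ReLU range into cones [2, 3, 15]. The count below represents a sign pattern by a vertex, a classical device for threshold functions (see [16]). It uses one fact from linear programming [17, Chapter 2]: a nonempty polyhedron in a $k$-dimensional space that contains no line has a vertex, which is the unique solution of some $k$ of its constraints taken as equalities.

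**Lemma A.3** (Convex pieces of a ReLU range). *Under Definition 3.2, $G(\mathbb R^k)$ is a union of $N\le(2e\overline k/k)^{k(d-1)}$ convex cones of dimension at most $k$.*

*Proof.* Let $V\subseteq\mathbb R^r$ be a $k$-dimensional subspace. If $J=\{i:x_i>0\}$ for some $\mathbf x\in V$, then

$$P_J=\{\mathbf v\in V: v_i\ge1\text{ for }i\in J,\ \ v_i\le0\text{ for }i\notin J\}$$

contains a multiple of $\mathbf x$ and contains no line. It thus has a vertex, determined within $V$ by prescribing $k$ coordinates, each equal to $0$ or $1$. Distinct sets $J$ give disjoint polyhedra, so at most $2^k\binom rk\le(2er/k)^k$ sets occur. Hence $V$ is covered by that many closed orthants.

Since $\sigma$ is linear on each closed orthant, it maps any convex cone in $V$ onto a union of at most $(2er/k)^k$ convex cones of dimension at most $k$. Linear maps preserve convex cones and do not increase dimension. Starting from $\mathbb R^k$, apply this at each hidden layer with $r=k_\ell\ge k$, and multiply the counts. ∎

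*Proof of Theorem 3.3.* Let $C_1,\dots,C_N$ be the cones of Lemma A.3. The $N^2$ sets $C_a-C_b$ are convex cones of dimension at most $2k$, and together they contain all secants. They lie in $\mathbb S$, because

$$G(\mathbf z_1)-G(\mathbf z_2)=\lambda\big(G(\mathbf z_1/\lambda)-G(\mathbf z_2/\lambda)\big),\qquad\lambda>0,$$

and a large $\lambda$ places both latent vectors in $B_2^k(R)$.

For each such cone $C$, apply Lemma A.2 to $Q=\{\mathbf w\in C:\|\mathbf w\|_2\le1\}$, with $H$ the identity, $p=2k$, $t=1/3$, and $\varepsilon=\tau/9$. The total failure probability is at most

$$6\cdot3^{2k}N^2e^{-m\tau^2/(324\Lambda)}\le6\left(\frac{6e\overline k}{k}\right)^{2k(d-1)}e^{-m\tau^2/(324\Lambda)}\le\delta.$$

Suppose that no failure occurs, and let $\mathbf v$ be a unit vector in one of the cones $C$. For $j=0,1,2$, the choice $\mathbf x=j\mathbf v/2\in Q$ shows that $(\mathbf w+j\mathbf v)/3$ is bad for less than a third of all $\mathbf w\in Q$. So there is a $\mathbf w\in Q$ for which $\mathbf w$, $\mathbf w+\mathbf v$, and $\mathbf w+2\mathbf v$ are all good. Their norms are at most $1$, $2$, and $3$. Identity (1), which is the parallelogram law for the pair $\mathbf w+\mathbf v$ and $\mathbf v$, gives

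$$2|\Delta(\mathbf v)|\le\varepsilon\,(1+2\cdot4+9)=2\tau.$$

By homogeneity, $|\Delta(\mathbf h)|\le\tau\|\mathbf h\|_2^2$ for every secant $\mathbf h$. ∎

### A.3 The Lipschitz case

As in [2], we compare a secant with one generated by nearby latent vectors. The error consists of two further secants, so (3) controls it directly.

*Proof of Theorem 3.4.* Apply Lemma A.2 with $p=2k$, $\varepsilon=\tau/2$, and

$$Q=B_2^k(R)\times B_2^k(R),\qquad H(\mathbf z_1,\mathbf z_2)=G(\mathbf z_1)-G(\mathbf z_2),\qquad t=\left(1+\frac{10LR\sqrt\Lambda}{\xi}\right)^{-1}.$$

By the hypothesis on $m$, its conclusion holds with probability at least $1-\delta$. On this event, each secant $\mathbf h=H(\mathbf z_1,\mathbf z_2)$ admits a good secant $\mathbf h'=H(\mathbf z_1',\mathbf z_2')$ with $\|\mathbf z_i-\mathbf z_i'\|_2\le2Rt$ for $i=1,2$. The difference

$$\mathbf h-\mathbf h'=\big(G(\mathbf z_1)-G(\mathbf z_1')\big)+\big(G(\mathbf z_2')-G(\mathbf z_2)\big)$$

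is a sum of two secants, each of norm at most $2LRt$. Put $\gamma=\sqrt{1-\tau/2}\ge1/\sqrt2$. By (3),

$$\|\mathbf A_\Omega\mathbf h\|_2\ge\gamma\|\mathbf h'\|_2-4LRt\sqrt\Lambda\ge\gamma\Big(\|\mathbf h\|_2-4LRt\big(1+\sqrt{2\Lambda}\big)\Big)\ge\gamma\big(\|\mathbf h\|_2-\xi\big).$$

The last step uses $4(1+\sqrt{2\Lambda})\le10\sqrt\Lambda$, which holds since $\Lambda\ge1$. As the left side is nonnegative, we may replace $\gamma$ in the final expression by the smaller number $\sqrt{1-\tau}$. ∎

### A.4 The recovery guarantee

The last step is the standard triangle inequality argument of [2], as used in [6].

*Proof of Theorem 3.7.* Fix $\mathbf f\in\mathbb F_{c_r}$. The S-REC, the definition of an $\omega$-minimizer, and (3) with $c=c_*$ give, in turn,

$$\begin{aligned}
\gamma\|\widehat{\mathbf f}-\mathbf f\|_2-q
&\le\|\mathbf A_\Omega\widehat{\mathbf f}-\mathbf y\|_2+\|\mathbf y-\mathbf A_\Omega\mathbf f\|_2\\
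&\le2\|\mathbf y-\mathbf A_\Omega\mathbf f\|_2+\omega\\
&\le2\sqrt{\Lambda(c_*,c_r,c_s)}\,\|\mathbf f^*-\mathbf f\|_2+2\|\mathbf e\|_2+\omega.
\end{aligned}$$

By the definition of $\mathbf e$, we have $\|\mathbf e\|_2\le\|\mathbf u\|_2/\sqrt{m\underline\mu}$. Insert these bounds into $\|\widehat{\mathbf f}-\mathbf f^*\|_2\le\|\widehat{\mathbf f}-\mathbf f\|_2+\|\mathbf f-\mathbf f^*\|_2$ and take the infimum over $\mathbf f$. ∎
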